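# On the Estimation of Restricted Precision-Recall Curves: Helly Numbers and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precision-recall (PR) curves and Lorenz curves are equivalent descriptions of a pair of distributions, and neither can be estimated without assumptions. Siry, Webster, Simon and Rabin suggested restricting both of them to a class of test sets. We ask whether the equivalence survives this restriction, and which classes make the PR curve estimable. The equivalence fails: for half-spaces of $\mathbb R^d$, the precisions given by the two curves can differ by a factor of order $d$, and by no more. The restricted PR curve can be estimated uniformly over all distributions if and only if the class has finite VC dimension and finite Helly number. For every such class we characterize the minimax exponent, which the plug-in estimator attains. Up to logarithms, the worst rate for Helly number $h$ is $n^{-1/\max(2,h-1)}$, and the rate for half-spaces is $n^{-1/\max(2,d-1)}$.

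**Keywords:** precision-recall curve, Lorenz curve, weight ratio, Helly number, minimax estimation

| Class of tests (finite VC dimension) | Restricted Lorenz curve | Restricted PR curve |
|---|---|---|
| infinite Helly number (balls, boxes) | $n^{-1/2}$ | not estimable |
| Helly number $h$, worst case | $n^{-1/2}$ | $n^{-1/\max(2,h-1)}$ |
| half-spaces of $\mathbb R^d$ | $n^{-1/2}$ | $n^{-1/\max(2,d-1)}$ |

*Table 1: Minimax error on the precision given by each curve, with $n$ samples, up to logarithms. The Lorenz column is classical.*

## 1. Introduction

A generative model can fail by producing unrealistic data or by missing part of the true data. The precision-recall curve of Sajjadi et al. (2018), extended to arbitrary distributions by Simon et al. (2019), separates these failures by looking for a component shared by the true distribution $P$ and the model $Q$. The Lorenz curve records instead how well classifiers tell $P$ from $Q$. Siry et al. (2023) proved that the two curves determine each other through a Legendre transform.

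In practice, one only has samples. Existing guarantees concern quantized distributions (Liu et al., 2021), consistency without a rate (Sykes et al., 2024), or smooth densities, for which Sykes et al. (2025) obtain the rate $n^{-1/(d+2)}$. Aiyer et al. (2026) study more generally which metrics of generative models can be evaluated from samples. Siry et al. (2023, §4.2) suggest another route, which constrains the tests rather than the distributions. One may write the PR curve with the weight ratios of Ben-David and Urner (2012) and keep only a class of admissible sets. Alternatively, one may keep only a class of functions in the Lorenz diagram. The second option is covered by the theory of uniform convergence. To our knowledge, the first has not been studied, nor compared with the second.

In this work, we show that the two options behave very differently (Table 1). Section 2 defines the restricted curves, and Section 3 compares them. Our main result is Theorem 12 in Section 4. It determines the classes for which the restricted PR curve is estimable, and it identifies the minimax exponent with a combinatorial exponent of the class. Section 5 bounds this exponent sharply by the Helly number and computes it for half-spaces.

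## 2. Background on restricted trade-off curves

Throughout, $(\Omega,\mathcal A)$ is a measurable space and $P,Q$ are probability distributions on it. A *finitely supported* measure is a finite positive combination of Dirac masses. The letters $c,C$ denote positive constants, which may depend on the class of tests and on the exponent under consideration. As is customary, suprema and infima indexed by the tests are assumed to be measurable functions of the sample.

### 2.1 Classes of tests

**Definition 1.** A *class of tests* is a family $\mathcal C\subset\mathcal A$ that is closed under complement and strictly contains $\{\emptyset,\Omega\}$. Its VC dimension is denoted by $v$. Its *Helly number* $h$ is the least integer such that every finite cover of $\Omega$ by tests has a subcover with at most $h$ members. If there is no such integer, $h=\infty$.

Taking complements gives the usual definition in terms of empty intersections.

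**Example 2.**

1. *Half-spaces.* The open and closed half-spaces of $\mathbb R^d$, together with $\emptyset$ and $\mathbb R^d$, satisfy $v=h=d+1$.
2. *Cylinders.* Let $\Omega=(\mathbb N\cup\{*\})^r$, which describes $r\ge1$ categorical attributes, possibly missing. The tests are the cylinders $\{x: x_j=a_j\ \forall j\in J\}$, with $a_j\in\mathbb N$, and their complements. Cylinders have polynomially many traces on a finite set, so $v<\infty$.

   Moreover $h=r+1$. Indeed, consider finitely many tests with empty intersection, and assume that no two of the cylinders among them are disjoint. The point with the values prescribed by these cylinders, and $*$ elsewhere, must lie in a cylinder $D$ whose complement is in the family. Then at most $r$ of the cylinders have their intersection inside $D$, so $h\le r+1$. Equality is shown by the $r$ sets $\{x_j=1\}$ and the complement of their intersection.
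3. *Balls or boxes* of $\mathbb R^d$, with their complements, satisfy $v<\infty$ and $h=\infty$. To see the latter, cover a large one by tiny ones and add its complement.

We shall compare distributions through
$$\Delta(P,P'):=\sup_{A\in\mathcal C}\left|\sqrt{P(A)}-\sqrt{P'(A)}\right|.$$
The next result follows from Sauer's lemma and the relative deviation inequalities of Vapnik and Chervonenkis (see Boucheron et al., 2005, Theorem 5.1). It holds for any family of sets of finite VC dimension.

**Theorem 3.** Let $P_n$ be the empirical distribution of $n\ge2$ independent draws from $P$. With probability at least $1-1/n$, we have $\Delta(P,P_n)^2\le C\log(n)/n$, where $C$ depends only on the VC dimension.

### 2.2 Restricted precision-recall curves

The usual PR curve is parameterized by $\alpha_\lambda=(\lambda P\wedge Q)(\Omega)$ and $\beta_\lambda=\alpha_\lambda/\lambda$, for $0<\lambda<\infty$.

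**Definition 4.** A pair $(\alpha,\beta)$ of non-negative numbers belongs to $\mathrm{PRD}_{\mathcal C}(P,Q)$ if, for every finite $\mathcal F\subset\mathcal C$, there is a distribution $\mu$ such that
$$\forall A\in\mathcal F,\qquad \alpha\mu(A)\le Q(A)\quad\text{and}\quad\beta\mu(A)\le P(A).$$
The *restricted precision* $\alpha^{\mathcal C}_\lambda$ is the supremum of the $\alpha$ such that $(\alpha,\alpha/\lambda)\in\mathrm{PRD}_{\mathcal C}(P,Q)$. The *restricted PR curve* is $\lambda\mapsto(\alpha^{\mathcal C}_\lambda,\alpha^{\mathcal C}_\lambda/\lambda)$.

In other words, $\alpha$ and $\beta$ are lower bounds on the weight ratios $\inf_A Q(A)/\mu(A)$ and $\inf_A P(A)/\mu(A)$.

**Remark 5.** Finite subfamilies only serve to avoid topological assumptions. For half-spaces, a single $\mu$ can be used for all tests. Indeed, exhaust the rational open half-spaces by finite families. If $\alpha>0$, the corresponding distributions are tight and a weak limit satisfies the constraints on these half-spaces. Every half-space is a pointwise limit of them.

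We do not require $\mu\ll P$ and $\mu\ll Q$. Without restriction this is automatic when $\alpha,\beta>0$. With restriction it would give precision zero to any two disjoint samples, whatever the class.

### 2.3 Restricted Lorenz curves

**Definition 6.** The *restricted Lorenz curve* is
$$F^{\mathcal C}(t):=\inf\left\{\int f\,dQ:\ f\in\operatorname{conv}\{\mathbf 1_A:A\in\mathcal C\},\ \int f\,dP\ge t\right\},\qquad t\in[0,1].$$

As in Siry et al. (2023), its Legendre transform is $\sup_{A\in\mathcal C}[\lambda P(A)-Q(A)]=\lambda-\bar\alpha^{\mathcal C}_\lambda$, where
$$\bar\alpha^{\mathcal C}_\lambda:=\inf_{A\in\mathcal C}\ \lambda P(A^c)+Q(A).$$
This is the precision given by the Lorenz curve. By the standard VC bound, its plug-in estimate has expected error $O((1+\lambda)\sqrt{v/n})$.

## 3. Relationships between the restricted curves

When $\mathcal C=\mathcal A$, the equivalence of the two curves is the identity $\alpha_\lambda=\bar\alpha^{\mathcal A}_\lambda$. To see what remains of it, we first derive the dual form of $\alpha^{\mathcal C}_\lambda$.

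### 3.1 Precision as a covering problem

A *fractional cover* is a finitely supported family of weights $w_A\ge0$, $A\in\mathcal C$, such that
$$f_w:=\sum_A w_A\mathbf 1_A\ge1\quad\text{on }\Omega .$$
For a function $m:\mathcal C\to\mathbb R^+$, let $V(m)$ be the infimum of $\sum_Aw_Am(A)$ over fractional covers. For a finite family $\mathcal F\ni\Omega$ of tests, let $V_{\mathcal F}(m)$ be the same infimum over the covers supported by $\mathcal F$. Thus $V=\inf_{\mathcal F}V_{\mathcal F}$.

**Lemma 7.** We have
$$V_{\mathcal F}(m)=\max\{\nu(\Omega):\ \nu\ge0,\ \nu(A)\le m(A)\ \forall A\in\mathcal F\},\tag{1}$$
and the maximum is reached by a finitely supported measure. For $m(A)=\min(\lambda P(A),Q(A))$, it follows that
$$\alpha_\lambda\ \le\ \alpha^{\mathcal C}_\lambda=V(m)\ \le\ \bar\alpha^{\mathcal C}_\lambda.\tag{2}$$

*Proof.* Only the masses of the cells of the partition generated by $\mathcal F$ matter. Hence (1) is finite-dimensional linear programming duality. Setting $\nu=\alpha\mu$ gives $\alpha^{\mathcal C}_\lambda=V(m)$. The first inequality in (2) holds because the measure $\lambda P\wedge Q$ is feasible in (1). The second holds because each pair $\{A,A^c\}$ is a cover. ∎

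### 3.2 Precision-recall vs Lorenz curves

The Lorenz curve only uses the covers $\{A,A^c\}$. How much it loses depends on a finite version of the Kakutani separation property (see van de Vel, 1993).

**Definition 8.** The class $\mathcal C$ is *separating* if the following holds for all finite $X,Y\subset\Omega$. Whenever $\Omega$ is covered by finitely many tests, each missing $X$ or missing $Y$, some test contains $X$ and misses $Y$.

**Theorem 9.** Assume that $v$ and $h$ are finite.

1. If $\mathcal C$ is separating, then $\bar\alpha^{\mathcal C}_\lambda\le h\,\alpha^{\mathcal C}_\lambda$ for all $P,Q,\lambda$.
2. Otherwise, there are $P,Q$ with $\alpha^{\mathcal C}_1=0<\bar\alpha^{\mathcal C}_1$.
3. For half-spaces, the least $\Gamma$ such that $\bar\alpha^{\mathcal C}_\lambda\le\Gamma\alpha^{\mathcal C}_\lambda$ always holds satisfies $(d+2)/4\le\Gamma\le d+1$.

*Proof.* 1. Let $a>\alpha^{\mathcal C}_\lambda$, and take a fractional cover with $\sum_Aw_Am(A)<a$. Every point lies in a test with $w_A>0$ and $m(A)<a$. Hence at most $h$ such tests cover $\Omega$. Say that one of them has type $P$ if $\lambda P(A)<a$, and type $Q$ otherwise.

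Suppose first that $P$ and $Q$ are finitely supported. Let $X$ be the support of $P$ with the tests of type $P$ removed, and define $Y$ likewise from $Q$. Some test $A$ contains $X$ and misses $Y$, and then $\lambda P(A^c)+Q(A)\le ha$. In general, Theorem 3 lets us approximate $P$ and $Q$, uniformly on $\mathcal C$, by finitely supported distributions. The cost of $w$ remains below $a$, and the bound passes to the limit.

2\. Take $P$ and $Q$ uniform on two sets $X,Y$ that violate Definition 8. The cover has cost zero, while every test misclassifies a point.

3\. A half-space that contains a common point of the convex hulls of $X$ and $Y$ meets both sets. The hypothesis of Definition 8 therefore makes the hulls disjoint. So half-spaces are separating, and $\Gamma\le d+1$.

For the lower bound, let $\gamma_i=(i,i^2,\dots,i^d)$ for $1\le i\le 2d+2$. Any $d+1$ of these points are affinely independent. Let $P$ be uniform on the simplex of odd-indexed vertices, and $Q$ on the simplex of even-indexed vertices, each vertex receiving mass $1/(d+1)$. Let $\ell_i$ be the barycentric coordinate attached to $\gamma_i$ in its own simplex.

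Give weight $1$ to each set $\{\ell_i<0\}$ and weight $1/(d+2)$ to each set $\{\ell_i>0\}$. A point with no negative coordinate lies in both simplices. Its two representations form an affine dependence, so at least $d+2$ of its coordinates are positive. We thus have a fractional cover, and its cost gives $\alpha^{\mathcal C}_1\le 2/(d+2)$.

On the other hand, the indicator of a half-space changes value at most $d$ times along $\gamma_1,\dots,\gamma_{2d+2}$. At least $d+1$ consecutive pairs therefore contain a misclassified point. So there are at least $(d+1)/2$ errors, and $\bar\alpha^{\mathcal C}_1\ge1/2$. ∎

**Remark 10.** For $d\ge3$, no other transform can replace the Legendre transform. Let $F$ be the restricted Lorenz curve of the last example. On a line of $\mathbb R^d$, take $P'$ uniform on $[0,1]$, and let $Q'$ have density $F'$ on $[0,1]$ and its remaining mass at $2$. The likelihood ratio is monotone, so the optimal tests are half-spaces and (2) is a chain of equalities. This pair has the same restricted Lorenz curve $F$, but its restricted precision at $\lambda=1$ is at least $1/2>2/(d+2)$.

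## 4. Estimation from finite samples

### 4.1 The minimax rate

We treat precision and recall symmetrically through the De Groot parameterization used by Siry et al. (2023). For $\pi=\lambda/(1+\lambda)$, let
$$B_\pi(P,Q):=\frac{\alpha^{\mathcal C}_\lambda}{1+\lambda}=V\big(A\mapsto\min(\pi P(A),(1-\pi)Q(A))\big)\in[0,\tfrac12].$$
This is half the $F^1$ score of the corresponding point of the curve. It is concave in $(P,Q)$, being an infimum of concave functions, and $B_{1/2}(P,P)=1/2$. Given $n$ independent samples from each distribution, the minimax risk is
$$\mathcal R_n:=\inf_{\hat B}\ \sup_{P,Q}\ \mathbb E\sup_{0<\pi<1}|\hat B_\pi-B_\pi(P,Q)|.$$
No assumption is made on $P$ and $Q$. All our lower bounds already hold at $\pi=1/2$.

An optimal cover may use many tests of small probability, and their sampling errors add up. The following definition measures how much of the cost such tests can carry.

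**Definition 11.** A *tight pair* $(w,\nu)$ consists of a fractional cover and a finitely supported distribution carried by $\{f_w=1\}$. In particular $\sum_Aw_A\nu(A)=1$. The *spread* of $\mathcal C$ is the non-decreasing function
$$\omega(p):=\sup_{(w,\nu)\text{ tight}}\ \sum_{A:\ \nu(A)\le p}w_A\,\nu(A),\qquad 0<p\le1.$$
For $s\ge2$, we say that $(S_s)$ holds if $\omega(p)\le Cp^{1/s}\log(e/p)$ for some $C$ and all $p$. We let $s(\mathcal C)$ be the infimum of these $s\geq 2$.

**Theorem 12.** Let $\mathcal C$ be a class of tests.

1. If $v=\infty$ or $h=\infty$, then $\mathcal R_n=1/4$ for every $n$. No estimator improves on a constant.
2. If $v$ and $h$ are finite, then $s(\mathcal C)\le\max(2,h-1)$ and
$$\limsup_{n\to\infty}\frac{\log\mathcal R_n}{\log n}=-\frac1{s(\mathcal C)}.$$
The plug-in estimator $B_\pi(P_n,Q_n)$ has risk at most $n^{-1/s(\mathcal C)+o(1)}$.
3. For half-spaces, $s(\mathcal C)=\max(2,d-1)$. For cylinders, $s(\mathcal C)=\max(2,r)=\max(2,h-1)$. In both cases, for all $n\ge2$,
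$$c\,n^{-1/s(\mathcal C)}(\log n)^{-5}\ \le\ \mathcal R_n\ \le\ C\,n^{-1/s(\mathcal C)}(\log n)^{3}.$$

The rest of this section relates $\mathcal R_n$ to the spread. Section 5 estimates the spread and concludes the proof.

### 4.2 Stability of the curve

**Proposition 13.** Assume $(S_s)$, and let $0<u\le1/2$. If $\Delta(P,P')\le u$ and $\Delta(Q,Q')\le u$, then
$$\sup_\pi|B_\pi(P,Q)-B_\pi(P',Q')|\le Cu^{2/s}\log^2(e/u).$$
If moreover $v<\infty$, the plug-in estimator has risk at most $Cn^{-1/s}\log^3n$.

*Proof.* Let $m$ and $m'$ be the set functions that define the two values of $B_\pi$. Put $m_t=(\sqrt m+t)^2$, so that $m'\le m_u$. Fix a finite $\mathcal F\ni\Omega$ and let $g(t)=V_{\mathcal F}(m_t)$. By symmetry, it suffices to bound $g(u)-g(0)$ independently of $\mathcal F$.

For $0<t\le1/4$, let $w$ and $\nu$ be optimal in (1) for $m_t$. The mass $a=\nu(\Omega)$ is positive and at most $(2^{-1/2}+1/4)^2<1$. By complementary slackness, $(w,\nu/a)$ is a tight pair, and $\nu(A)=m_t(A)\ge t^2$ whenever $w_A>0$. In particular, for $0<p\le1$,
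$$\sum_{\nu(A)\le p}w_A\nu(A)\le a\,\omega(\min(1,p/a))\le Cp^{1/s}\log(e/p).\tag{3}$$
Using the same cover for $m_{2t}=(\sqrt{m_t}+t)^2$ gives
$$g(2t)-g(t)\le\sum_Aw_A\left(2t\sqrt{\nu(A)}+t^2\right)\le3t\sum_Aw_A\sqrt{\nu(A)}.$$
Group the tests according to $\nu(A)\in(p/2,p]$, where $p=2^{-j}\in[t^2,1]$. By (3), each group contributes at most $Cp^{1/s-1/2}\log(e/p)$ to the last sum. Since $s\ge2$, this is at most $Ct^{2/s-1}\log(e/t)$. There are at most $C\log(e/t)$ groups, so
$$g(2t)-g(t)\le Ct^{2/s}\log^2(e/t).$$
The function $g$ is non-decreasing, and using an optimal cover for $m$ shows that it is continuous at $0$. Summing over $t=u/2,u/4,\dots$ proves the first claim. The second follows from Theorem 3. ∎

### 4.3 Lower bounds

We use the following standard observation. Consider two priors on $(P,Q)$, and let $\delta$ be the total variation distance between the resulting laws of the data. Estimators may be clipped to $[0,1/2]$, so their two expectations differ by at most $\delta/2$. Therefore
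$$2\mathcal R_n\ge|\mathbb E_0B_{1/2}-\mathbb E_1B_{1/2}|-\delta/2.\tag{4}$$

**Proposition 14.** We always have $\mathcal R_n\ge c/\sqrt n$. If $v=\infty$ or $h=\infty$, then $\mathcal R_n=1/4$.

*Proof.* Take points $x\in A$ and $y\notin A$ for some test $A$. For $P=\delta_x$ and $Q=q\delta_x+(1-q)\delta_y$, (2) gives $B_{1/2}=q/2$. The first claim is then the classical lower bound for estimating a Bernoulli mean.

If $v$ or $h$ is infinite, then for every $N$ there is a set $X$ of $N^2$ points such that
$$\alpha^{\mathcal C}_1(P,Q)\le\sum_{x\in X}\min(P(x),Q(x))\qquad\text{for all }P,Q\text{ supported by }X.$$
If $v=\infty$, take a shattered set and use (2). If $h=\infty$, take a cover with at least $N^2$ members, none of which can be removed. Choose $N^2$ of its members and, in each, a point that belongs to no other member. The cost of this cover gives the inequality.

Let $P$ be uniform on $X$. Under the first prior $Q=P$, so $B_{1/2}=1/2$. Under the second, $Q$ is uniform on a uniformly random subset of $N$ points, so $B_{1/2}\le1/(2N)$. Conditionally on having no repeated point, the sample from $Q$ has the same law under both priors. Hence $\delta\le n^2/N$, and (4) gives $\mathcal R_n\ge1/4$ as $N\to\infty$. The constant estimator $1/4$ attains this bound. ∎

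The next result is a converse to Proposition 13.

**Proposition 15.** Assume $v<\infty$ and $(S_s)$. Let $N$ be large enough, $8\le M\le N^{1/4}$ and $n\le cN/(M\log^2N)$. Then
$$\mathcal R_n\ \ge\ c\,\omega(1/N)-C\,M^{2/s-1}N^{-1/s}\log^4N .$$

*Proof.* See Appendix A. ∎

## 5. Links with the Helly number

### 5.1 Upper bounds on the spread

In a tight pair, the points charged by $\nu$ minimize $f_w$. Such a point cannot leave the tests of small mass without entering other tests of at least the same total weight. The next lemma shows that few points can be trapped in this way.

Its first part uses a branching argument of the kind familiar from transversals of hypergraphs, which also underlie tolerant Helly theorems (Montejano and Oliveros, 2011). Moran and Yehudayoff (2020) combine the Helly number and the VC dimension, through successive conditionings, to construct weak $\varepsilon$-nets.

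Let $\mathcal S$ be a finite list of tests, possibly with repetitions, and let $\mathcal S(x)$ be the sublist of those containing $x$. Let $\mathcal U$ be a finite family of tests. We call $x$ *trapped* if the set
$$R(x):=\{y:\mathcal S(y)\subset\mathcal S(x)\}$$
is contained in $\bigcup\mathcal U$.

**Lemma 16.** Let $k\ge1$, and let $\nu$ be a finitely supported measure such that $\nu(U)\le p$ for all $U\in\mathcal U$. Assume that every point $x$ of its support is trapped and satisfies $|\mathcal S(x)|\le k$.

1. If $h<\infty$, then $\nu(\Omega)\le h(2hk)^{h-1}p$.
2. For half-spaces, $\nu(\mathbb R^d)\le(d+1)!\,k^{d-1}p$.

*Proof.* 1. Call $x\in G$ *$j$-trapped in $G$* if $G$ is covered by at most $j$ members of $\mathcal S$ that miss $x$, together with at most $h$ members of $\mathcal U$. If $x$ is trapped, then $\mathcal U$ and the members of $\mathcal S$ missing $x$ cover $\Omega$. A subcover of size at most $h$ must use $\mathcal U$ to cover $x$. So $x$ is $(h-1)$-trapped in $\Omega$.

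We show by induction on $j\le h-1$ that, for every $G$, a set $Z$ of support points that are $j$-trapped in $G$ has mass at most $h(2hk)^jp$. For $j=0$ this is clear. For $j\ge1$, we may assume $\nu(Z)>2hp$. For each $x\in Z$, the members of $\mathcal S$ in its cover then contain at least half of the mass of $Z$. One of them, say $A$, satisfies
$$\nu(A\cap Z)\ge\nu(Z)/(2h),$$
and $x$ is $(j-1)$-trapped in $G\setminus A$. Since $\sum_{A\in\mathcal S}\nu(A\cap Z)\le k\nu(Z)$, there are at most $2hk$ such tests $A$. Applying the induction hypothesis to each of them proves the claim.

2\. Enlarge each closed half-space of $\mathcal S$ to an open one that contains no new support point. Support points remain trapped, so we may assume that all members of $\mathcal S$ are open. Each $R(x)$ is then closed and convex.

We argue by induction on $d$. For $d=1$, trapped points lie in $\bigcup\mathcal U$, which is the union of at most two members of $\mathcal U$.

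For $d\ge2$, we may assume $a:=\nu(\mathbb R^d)>(d+1)p$. By Helly's theorem, the members of $\mathcal S$ and $\mathcal U$ of mass less than $a/(d+1)$ do not cover $\mathbb R^d$. Let $o$ be a point outside all of them. Then $o\notin\bigcup\mathcal U$. Also $|\mathcal S(o)|\le(d+1)k$, because $\sum_{A\in\mathcal S}\nu(A)\le ka$.

For a support point $x$ we have $o\notin R(x)$. Let $x'$ be the last point of $R(x)$ on the segment from $x$ to $o$. It has three properties:

- It lies on the boundary hyperplane of some $A_x\in\mathcal S(o)$, namely a half-space that the segment enters just after $x'$.
- It is trapped and $|\mathcal S(x')|\le k$, because $\mathcal S(x')\subset\mathcal S(x)$.
- Every $U\in\mathcal U$ containing $x'$ contains $x$, because $U^c$ is convex and contains $o$.

For each $A\in\mathcal S(o)$, move the mass of the points $x$ with $A_x=A$ to the corresponding points $x'$. The resulting measure on the hyperplane $\partial A$ satisfies the hypotheses of the lemma for the traces of $\mathcal S$ and $\mathcal U$. By induction,
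$$a\le(d+1)k\cdot d!\,k^{d-2}p.\qquad∎$$

We now pass from lists to weights by sampling the tests.

**Proposition 17.** If $v$ and $h$ are finite, then $(S_s)$ holds with $s=\max(2,h-1)$. For half-spaces, it holds with $s=\max(2,d-1)$.

*Proof.* In both cases, the bound of Lemma 16 is at most $Ck^sp$. Let $(w,\nu)$ be a tight pair. Among the tests of positive weight, let $\mathcal U$ consist of those with $\nu(A)\le p$, and $\mathcal V$ of the others. With $\rho=\sum_{A\in\mathcal U}w_A\mathbf 1_A$, we must bound $\int\rho\,d\nu$.

Since $\sum_Aw_A\nu(A)=1$, the total weight of $\mathcal V$ is at most $1/p$. We can thus define a random test that equals $A\in\mathcal V$ with probability $pw_A$, and $\emptyset$ otherwise. Let $E_x=\{A\in\mathcal V:x\in A\}$. The sets $E_x$ form a family of VC dimension less than $2^{v+1}$ (Assouad, 1983). By Sauer's lemma, the family $\mathcal E$ of all sets $E_x$ and $E_y\setminus E_x$ has VC dimension bounded in terms of $v$.

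Put $L=\log(e/p)$ and fix $\tau\in[p,1]$. Let $N=\lceil C_1L/(p\tau)\rceil$ with $C_1$ large enough. Since $\log N\le\log(2C_1)+3L$, Theorem 3 provides a list $\mathcal S$ of $N$ tests such that
$$\forall E\in\mathcal E,\qquad\left|\sqrt{|\mathcal S\cap E|/N}-\sqrt{p\,w(E)}\right|\le\sqrt{p\tau},\tag{5}$$
where $w(E)=\sum_{A\in E}w_A$.

Let $x$ be a support point of $\nu$, so that $w(E_x)=1-\rho(x)$. By (5), $|\mathcal S(x)|\le4Np\le CL/\tau$. If $x$ is not trapped, there is a point $y\notin\bigcup\mathcal U$ such that $\mathcal S$ misses $E_y\setminus E_x$. Then (5) gives $w(E_y\setminus E_x)\le\tau$, and
$$1\le f_w(y)=w(E_y)\le w(E_x)+\tau=1-\rho(x)+\tau .$$
So every support point with $\rho(x)>\tau$ is trapped. Lemma 16, applied to the restriction of $\nu$ to these points, yields
$$\nu(\rho>\tau)\le C(L/\tau)^sp.$$
This also holds trivially for $\tau>1$. With $\tau_0=Lp^{1/s}\ge p$, we conclude that
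$$\int\rho\,d\nu\le\tau_0+CL^sp\int_{\tau_0}^\infty\tau^{-s}\,d\tau\le C\tau_0 .\qquad∎$$

### 5.2 Matching constructions

Call a *wall* any set whose complement is a finite disjoint union of tests. For instance, hyperplanes are walls for the class of half-spaces.

**Lemma 18.** Consider $T$ walls, a non-empty finite set $X$, an integer $r\ge1$, and finitely many tests missing $X$, with union $D$. Assume that:

- each point of $X$ lies on exactly $r$ of the walls;
- each point outside $X\cup D$ lies on at most $r-1$ of them;
- for each $x\in X$, some test $A_x$ satisfies $A_x\cap X=\{x\}$.

Then $\omega(1/|X|)\ge1/T$.

*Proof.* Give weight $1/(T-r+1)$ to each piece of the complement of each wall, and to each $A_x$. Give weight $1$ to the tests that form $D$. Weights are added when a test occurs several times. Then $f_w\ge1$ everywhere, with equality on $X$. For $\nu$ uniform on $X$, the tests $A_x$ have mass $1/|X|$, and together they contribute at least $1/(T-r+1)$. ∎

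**Proposition 19.** For cylinders, $\omega(p)\ge cp^{1/r}$. For half-spaces with $d\ge2$, $\omega(p)\ge cp^{1/(d-1)}$.

*Proof.* For cylinders, apply Lemma 18 to $X=\{1,\dots,t\}^r$ and to the $rt$ walls $\{x_j=a\}$, $1\le a\le t$, with $t=\lceil p^{-1/r}\rceil$.

For half-spaces, let $\theta_j=j+\sqrt2$, and use the convention $x_0=x_{d+1}=1$ for $x\in\mathbb R^d$. The walls are the $(d+1)(2t+1)$ hyperplanes
$$\{x: x_j=e^{a\theta_j}x_{j-1}\},\qquad1\le j\le d+1,\quad a\in\{-t,\dots,t\}.$$
Let $D$ be the union of the half-spaces $\{x_j\le0\}$, $1\le j\le d$. A point outside $D$ lies on at most one wall for each $j$. Let $X$ be the set of points outside $D$ that lie on $d+1$ walls.

The points of $X$ correspond bijectively to the vectors $(a_j)\in\{-t,\dots,t\}^{d+1}$ with $\sum_ja_j\theta_j=0$. Since $\sqrt2$ is irrational, this equation means
$$\sum_ja_j=\sum_jja_j=0.$$
The integer solutions form a lattice of rank $d-1$, so $|X|\ge ct^{d-1}$.

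It remains to isolate each point of $X$. Since $a_j=(\log x_j-\log x_{j-1})/\theta_j$, the equation $\sum_ja_j=0$ becomes
$$\sum_{j=1}^d\kappa_j\log x_j=0,\qquad\kappa_j:=\frac1{\theta_j}-\frac1{\theta_{j+1}}>0 .$$
Hence, for distinct $x,z\in X$,
$$\sum_{j=1}^d\kappa_j\left(\frac{z_j}{x_j}-1\right)>\sum_{j=1}^d\kappa_j\log\frac{z_j}{x_j}=0 .$$
The half-space $A_x=\{z:\sum_j\kappa_j(z_j/x_j-1)\le0\}$ therefore meets $X$ only at $x$. Lemma 18, with $t=\lceil Cp^{-1/(d-1)}\rceil$, concludes the proof. ∎

### 5.3 Proof of Theorem 12

The first statement is in Proposition 14. The bound on $s(\mathcal C)$ and its values in the third statement follow from Propositions 17 and 19. All upper bounds on the risk then follow from Proposition 13. If $s(\mathcal C)=2$, Proposition 14 also gives the lower bounds.

Suppose that $s_0:=s(\mathcal C)>2$, and fix $0<\varepsilon<1/4$. Choose $2<s'<s_0<s$ close enough to each other that
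$$\frac1{s'}<\frac1s+\varepsilon\left(1-\frac2s\right).$$
Property $(S_s)$ holds and $(S_{s'})$ fails. Since $\omega$ is monotone and bounded, $\omega(1/N)\ge cN^{-1/s'}$ for infinitely many $N$. Apply Proposition 15 to these $N$ with $M=N^\varepsilon$. The negative term is negligible, so $\mathcal R_n\ge cN^{-1/s'}$ for some $n=N^{1-\varepsilon-o(1)}$. Letting $\varepsilon\to0$, which forces $s'\to s_0$, proves the second statement.

For half-spaces and cylinders with $s_0\ge3$, property $(S_{s_0})$ holds, and $\omega(1/N)\ge cN^{-1/s_0}$ for every $N$. Take $M=\log^{13}N$ and $N=\lceil Cn\log^{15}n\rceil$ in Proposition 15. Since $M^{2/s_0-1}\log^4N\to0$, for large $n$ we obtain
$$\mathcal R_n\ge cN^{-1/s_0}\ge c\,n^{-1/s_0}(\log n)^{-5}.$$
Bounded values of $n$ are covered by Proposition 14. ∎

### 5.4 Discussion

The restricted curves were suggested with domain adaptation in mind. If the error set $E$ of a classifier is a test, then taking $A=E^c$ in the definition of $\bar\alpha^{\mathcal C}_\lambda$ gives
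$$Q(E)\le\lambda P(E)+1-\bar\alpha^{\mathcal C}_\lambda\le\lambda P(E)+1-\alpha^{\mathcal C}_\lambda .$$
For this purpose the Lorenz restriction is preferable, since its bound is both tighter and easier to estimate.

The PR restriction keeps the original meaning of precision and recall: it exhibits a component that the tests accept as common to $P$ and $Q$. Theorem 12 gives the statistical cost of this stronger conclusion. For linear tests, the cost is at most logarithmic up to dimension three, and polynomial from dimension four onwards.

## 6. Conclusion

We have shown that PR and Lorenz curves cease to be equivalent once they are restricted to a class of tests. Finite VC dimension suffices to estimate the restricted Lorenz curve. The restricted PR curve also requires a finite Helly number, and its minimax exponent is determined by the spread of fractional covers.

Some questions remain. For a general class, our lower bound holds along a subsequence of sample sizes. For half-spaces and cylinders it holds for all $n$, with a logarithmic gap. We have not optimized the dependence of the constants on $v$ and $h$, and the constant $\Gamma$ of Theorem 9 is known only within a factor of four.

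## Appendix A. Proof of Proposition 15

We use two priors with matching moments (Lepski et al., 1999), in the Poisson form developed for large alphabets (Valiant and Valiant, 2011; Wu and Yang, 2016). The spread separates the priors on one side. On the other side we use concavity and Proposition 13.

**Two random variables.** Let $J=\lceil\log N\rceil$ and $z_j=Mj^2$ for $1\le j\le J$. Consider
$$q(z)=z(z-1)(z-2)\prod_{j=1}^J(1-z/z_j),\qquad\sigma=\sum_{z:\,q(z)=0}\frac{\delta_z}{q'(z)} .$$
The signed measure $\sigma$ is proportional to a divided difference, so it annihilates all polynomials of degree at most $J+1$. Since $M\ge8$, we have $\sigma(\{0\})=1/2$, $\sigma(\{1\})\le-1$ and $\sigma(\{2\})\in[1/2,1]$. Moreover
$$\prod_{i\le J,\ i\ne j}\left|1-\frac{j^2}{i^2}\right|=\frac{(J-j)!\,(J+j)!}{2\,(J!)^2}\ge\frac12,$$
which gives $|\sigma(\{z_j\})|\le4/z_j^2$.

The negative and positive parts of $\sigma$ thus have the same mass, between $1$ and $2$. After normalization, they are the laws of two random variables $Z_0$ and $Z_1$ respectively. These take values in $[0,MJ^2]$, have equal moments up to order $J$, and satisfy
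$$Z_0\ge1,\qquad\mathbb EZ_0\le1+7/M,\qquad\mathbb P(Z_1=0)\ge1/4,\qquad\mathbb P(Z_1\ge1)\ge1/2 .$$

**The priors.** Take a tight pair $(w,\nu)$ with
$$\sum_{\nu(A)\le1/N}w_A\nu(A)\ge\tfrac12\,\omega(1/N).$$
Draw $x_1,\dots,x_N$ independently from $\nu$. Under prior $b\in\{0,1\}$, also draw independent copies $\zeta_1,\dots,\zeta_N$ of $Z_b$. Set
$$P=\frac1N\sum_i\delta_{x_i},\qquad Q=\frac{\sum_i\zeta_i\delta_{x_i}}{\sum_i\zeta_i},$$
with $Q=P$ if all the $\zeta_i$ vanish. Write $G=1/2-B_{1/2}(P,Q)$.

**The value of $G$ under prior 1.** Since $\sum_Aw_AP(A)=1$, the cover $w$ gives
$$2G\ge\sum_Aw_A\,(P(A)-Q(A))_+ .$$
Let $\nu(A)\le1/N$. Consider the event that exactly one $x_i$ lies in $A$, that its weight $\zeta_i$ vanishes, and that some other weight does not. Its probability is at least
$$N\nu(A)(1-1/N)^{N-1}\cdot\tfrac14\cdot\tfrac12\ \ge\ \frac{N\nu(A)}{8e}.$$
On this event $P(A)-Q(A)=1/N$. Summing over $A$ gives
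$$\mathbb E_1G\ge\frac{\omega(1/N)}{32e}.\tag{6}$$

**The value of $G$ under prior 0.** Let $Y_i=\zeta_i-1+1/M>0$, whose mean $\eta$ lies in $[1/M,8/M]$. Put
$$\tilde Q=\frac1{N\eta}\sum_iY_i\delta_{x_i},\qquad Q'=\frac{\tilde Q}{\tilde Q(\Omega)}.$$
Then $Q=(1-\xi)P+\xi Q'$, where $\xi=\sum_iY_i/\sum_i\zeta_i\le\eta\,\tilde Q(\Omega)$.

Condition on the $x_i$. The tests cut out at most $(N+1)^v$ subsets of indices. The variables $Y_i/\eta$ have mean $1$, and both their values and their variance are at most $M^2J^2$. Let $\epsilon=M^2J^2\log(N)/N$, which tends to $0$ because $M\le N^{1/4}$. By Bernstein's inequality and a union bound, with probability at least $1-1/N$,
$$\forall A\in\mathcal C,\qquad|\tilde Q(A)-P(A)|\le C\left(\sqrt{\epsilon P(A)}+\epsilon\right).$$
On this event $\big|\sqrt{\tilde Q(A)}-\sqrt{P(A)}\big|\le C\sqrt\epsilon$ for all tests, including $\Omega$. Consequently $\Delta(P,Q')\le C\sqrt\epsilon$ and $\xi\le C/M$. Concavity and Proposition 13 now give
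$$G\le\xi\left(\tfrac12-B_{1/2}(P,Q')\right)\le\frac CM\,\epsilon^{1/s}\log^2N .$$
Therefore
$$\mathbb E_0G\le CM^{2/s-1}N^{-1/s}\log^4N+1/N.\tag{7}$$

**The laws of the data are close.** Let $\theta=1/(2MJ^2)$. Given the $\zeta_i$, draw independent Poisson variables $\Pi_i$ with means $\theta\zeta_i\le1/2$. Expand $e^{-y}y^k/k!$ in powers of $y$. Since the moments agree up to order $J$,
$$\sum_{k\ge0}|\mathbb P_0(\Pi_i=k)-\mathbb P_1(\Pi_i=k)|\le\sum_{j>J}2^{-j}\sum_{k\le j}\frac1{k!\,(j-k)!}=\sum_{j>J}\frac1{j!}\le\frac1{J!}.$$
For large $N$, the two laws of $(x_i,\Pi_i)_{i\le N}$ are thus within $N/J!\le1/N$ in total variation.

The sample from $P$ can be generated from the $x_i$ alone. For the sample from $Q$, list each $x_i$ exactly $\Pi_i$ times and shuffle the list. Given the $x_i$, the $\zeta_i$ and its length, the list is an independent sample from $Q$. Keep its first $n$ terms, and complete it with fresh draws if it is too short.

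Under either prior, the events $\{\Pi_i\ge1\}$ are independent and have probability at least $(1-e^{-\theta})/2\ge\theta/4$. The hypothesis on $n$ ensures that $n\le N\theta/8$. By Chernoff's bound, the list is too short with probability at most $e^{-N\theta/32}\le1/N$. Hence $\delta\le3/N$.

The proposition follows by inserting this bound, (6) and (7) into (4). The terms of order $1/N$ are absorbed because $M^{2/s-1}N^{-1/s}\ge N^{-3/4}$. ∎
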